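# THE PRICE OF FORESIGHT: HORIZON-FREE $\mathcal L^\infty$ MULTIPLIERS FOR CALM CONVEX STOCHASTIC PROGRAMS, WITH AN APPLICATION TO HEDGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multistage convex stochastic program with an $n$-dimensional state and a calm value function is shown to decompose exactly into deterministic problems, one for each scenario, by means of multipliers whose $\mathcal L^\infty$ bounds depend on neither the number of stages nor the probability distribution. This is impossible with the classical additive multipliers. It becomes possible when the stage costs may also be reweighted by conditionally unbiased factors in $[0,\Lambda]$, for any $\Lambda>1$. The governing constant is $n\Lambda/(\Lambda-1)$. It is exact for the underlying reweighting problem in the $\ell^1$ norm, and of the right order in every norm. The uniformity yields bounded multipliers in continuous time, for singular control with nonnegative convex running costs, adapted state constraints, and time-continuous proportional control costs comparable to a norm. No constraint qualification is needed there. The scenario problems range over paths absolutely continuous with respect to any prescribed clock that dominates the optimal policy.

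**Keywords:** stochastic programming, duality, calmness, nonanticipativity, singular control, convex body chasing

**AMS Classification:** 49N15, 60G48, 90C15, 90C46, 93E20

## 1. Introduction

Multipliers turn a stochastic program into a family of deterministic ones. Korf [11] showed, for problems with one decision stage, that calmness of a value function can replace strict feasibility and relatively complete recourse, and that the resulting multipliers lie in $\mathcal L^\infty$. She proposed carrying the theory to multistage and continuous-time models.

Much of the multistage theory now exists. Pennanen and Perkkiö [14, 15] rule out duality gaps under a recession condition of the kind used in [11]. Integrable prices for information go back to Rockafellar and Wets [16], with continuous-time counterparts in [3, 7] and a general formulation in [4]. To pass to continuous time while staying in $\mathcal L^\infty$, however, one wants a bound that does not deteriorate as stages are added. This paper supplies such a bound and determines how good it can be.

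Let $(\Xi,\mathcal F,P)$ be a complete probability space with a filtration $(\mathcal F_t)_{t=1}^T$, and write $E_t=E\{\cdot\mid\mathcal F_t\}$. Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. Let $\mathcal N$ be the space of adapted integrable sequences in $\mathbb R^n$. With $x_0=0$ and $\Delta x_t=x_t-x_{t-1}$, the problem is

$$\text{minimize } E\sum_{t=1}^T f_t(\xi,x_t,\Delta x_t)\ \text{ over } x\in\mathcal N. \tag{$\mathcal P$}$$

Each $f_t$ is a convex $\mathcal F_t$-normal integrand with values in $(-\infty,+\infty]$. We assume that $f_t(\xi,x,v)\ge-\alpha(\xi)-K(\|x\|+\|v\|)$ for some $\alpha\in\mathcal L^1$ and some constant $K$. Infinite values express constraints, including constraints on $x_{t-1}$ that become known only at time $t$. The argument $\xi$ will usually be omitted.

The value function is

$$\varphi(u):=\inf_{x\in\mathcal N}E\sum_t f_t(x_t,\Delta x_t+u_t),\qquad u\in\mathcal N .$$

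We call $\mathcal P$ *calm with modulus $\rho>0$* if $\varphi(0)$ is finite and $\varphi(u)\ge\varphi(0)-\rho E\sum_t\|u_t\|$ for $u$ near $0$. A problem of finite value is calm, for instance, when $f_t(x,v)=h_t(x)+k_t(v)$ with $k_t$ $\rho$-Lipschitz, whatever constraints $h_t$ contains.

A *multiplier* is a pair of essentially bounded $\mathcal F$-measurable sequences, $\lambda_t\ge0$ and $w_t\in\mathbb R^n$, such that

$$E_t\lambda_t=1,\qquad E_tw_t=0 .$$

The dual problem is

$$\text{maximize } g(\lambda,w):=E\,\inf_{y}\sum_t\big[\lambda_tf_t(y_t,\Delta y_t)+w_t\cdot\Delta y_t\big]\ \text{ over multipliers}. \tag{$\mathcal D$}$$

The infimum is taken separately in each scenario, over the sequences $y$ with $y_0=0$ that make all the $f_t$ finite. Thus the inner decision maker has perfect foresight. Neither $\lambda$ nor $w$ changes the expected cost of an adapted policy, so $\inf\mathcal P\ge\sup\mathcal D$.

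Classical multipliers have $\lambda\equiv1$, and they admit no horizon-free bound. Take $n=1$, independent fair signs $s_t$, and $f_t(x,v)=s_t(v-x)$. This problem is calm with modulus 1, but $g(1,w)>-\infty$ forces $w_1=s_2+\dots+s_T$. An arbitrarily small amount of room above 1 for $\lambda$ removes the difficulty. For $\Lambda>1$ put

$$R_\Lambda:=\frac{n\Lambda}{\Lambda-1},\qquad\text{so that}\qquad \frac1\Lambda+\frac n{R_\Lambda}=1 .$$

Below, $c_0>0$ is an absolute constant.

**Theorem 1.1.** *Suppose $\mathcal P$ is calm with modulus $\rho$. Then $\inf\mathcal P=\max\mathcal D$, and for every $\Lambda>1$ there is a solution of $\mathcal D$ with*

$$0\le\lambda_t\le\Lambda,\qquad\|w_t\|_*\le\rho\,(R_\Lambda+\Lambda)\qquad P\text{-a.s.},\ t=1,\dots,T .$$

*For the $\ell^1$ norm, the assertion becomes false if $R_\Lambda+\Lambda$ is replaced by a number less than $R_\Lambda-\Lambda$. For every norm, it becomes false with a number less than $c_0R_\Lambda-\Lambda$.*

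For example, weights in $[0,2]$ and prices of norm at most $(2n+2)\rho$ always suffice. The theorem rests on a fact about adapted sequences. The *potential* of $a\in\mathcal N$ is the sequence $q_t:=E_t\sum_{s\ge t}a_s$.

**Theorem 1.2.** *Let $\Lambda>1$, and suppose the potential of $a\in\mathcal N$ satisfies $\|q_t\|_*\le1$ for all $t$. Then there are $\mathcal F$-measurable scalars $\lambda_t\in[0,\Lambda]$ with $E_t\lambda_t=1$ and*

$$\Big\|\sum_{s\ge t}\lambda_sa_s\Big\|_*\le R_\Lambda\qquad P\text{-a.s.},\ t=1,\dots,T. \tag{1}$$

*When $\|\cdot\|$ is the $\ell^1$ norm, no smaller radius works for all such sequences. For no norm does a radius below $c_0R_\Lambda$ work.*

Two lines of earlier work are closest. For nonnegative scalars $a_t$, with no upper bound on the weights, Theorem 1.2 corresponds to the classical representation of a bounded potential by a bounded nonadapted increasing process, cf. Meyer [12]. Multiplicative dual variables are also familiar in optimal stopping [9]. Here a single scalar weight has to control all $n$ coordinates.

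The second line is the online problem of chasing convex bodies and functions [2, 19]. The measures in §2 are built from those in Sellke's two formulas for the functional Steiner point. The bound (1) is the dual counterpart of his estimate [19, Theorem 1.1], from which it can also be extracted on finite scenario trees by linear programming duality. We construct the weights directly, on any probability space. Christianson [6] has proved that the competitive ratio for chasing is of order $n$ in every norm. For fixed $\Lambda$, our linear lower bound is the counterpart of his result.

The contributions here are the multiplier theorems in discrete and continuous time, the explicit weights, and the optimal dependence on $\Lambda$ and $n$ together.

Section 2 constructs the weights and §3 derives the multistage duality theorem. The lower bounds are proved in §4. Section 5 treats continuous time, and §6 applies the result to hedging.

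## 2. Reweighting a bounded potential

Let $B$ be the unit ball of $\|\cdot\|_*$, and let $D:=R_\Lambda B$, with volume $|D|$. Let $\sigma$ be Euclidean surface measure on $\partial D$ and $\nu$ the outer Euclidean unit normal, defined $\sigma$-a.e. For $q\in B$ set

$$\mu_q:=\frac1{|D|}\Big[\frac1\Lambda\,\mathrm{Leb}|_D+\big(\|\nu\|+q\cdot\nu\big)\,\sigma\Big].$$

**Lemma 2.1.** *Each $\mu_q$ is a probability measure on $D$ with mean $q$, and $q\mapsto\mu_q$ is affine.*

**Proof.** Affinity is clear, and positivity follows from $|q\cdot\nu|\le\|\nu\|$. The divergence theorem gives

$$\int\nu\,d\sigma=0,\qquad\int z\cdot\nu\,d\sigma=n|D|,\qquad\int z\,(q\cdot\nu)\,d\sigma=|D|\,q .$$

On $\partial D$ we have $z\cdot\nu=R_\Lambda\|\nu\|$, so the total mass is $1/\Lambda+n/R_\Lambda=1$. The measure $\mu_0$ is symmetric, so the third identity gives the mean. □

The next lemma carries one of these measures to another by a bounded motion in a single direction.

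**Lemma 2.2.** *For $q,q'\in B$ there is a law for a pair $(z',\lambda)\in D\times[0,\Lambda]$, Borel in $(q,q')$, under which $z'$ has law $\mu_{q'}$, the point $z'+\lambda(q-q')$ has law $\mu_q$, and $\lambda$ has mean 1.*

**Proof.** If $q=q'$, take $\lambda=1$. Otherwise let $a=q-q'$. The law is a sum of two measures. In the first, $\lambda=0$ and $z'$ is distributed according to

$$|D|^{-1}\big(\|\nu\|+\min\{q\cdot\nu,\ q'\cdot\nu\}\big)\sigma. \tag{2}$$

For the second, put the density $1/(\Lambda|D|)$ on the set of $\zeta\in\mathbb R^n$ for which the segment $\zeta+[0,\Lambda]a$ meets $D$. Let $z'$ and $z'+\lambda a$ be the first and last points of the segment that lie in $D$.

If $\zeta\in D$, then $z'=\zeta$. Up to a null set, the other $\zeta$ are parametrized bijectively as $z'-sa$, where $z'\in\partial D$, $a\cdot\nu(z')<0$ and $0<s\le\Lambda$. The Jacobian is $|a\cdot\nu|$. Hence $z'$ is distributed according to

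$$|D|^{-1}\big[\Lambda^{-1}\mathrm{Leb}|_D+(q'\cdot\nu-q\cdot\nu)^+\sigma\big].$$

Adding (2) gives $\mu_{q'}$. The same computation from the other end of the segment gives $\mu_q$ for $z'+\lambda a$. Comparing means shows that $\lambda$ has mean 1. The construction is Borel in $(q,q')$. □

**Proof of the existence assertion in Theorem 1.2.** Put $q_{T+1}=0$ and $q_t'=E_tq_{t+1}\in B$, so that $a_t=q_t-q_t'$. By disintegration of kernels [10, Chapter 1], there is a Borel function $G$ with values in $[0,\Lambda]$ such that the pair in Lemma 2.2 has the law of $(z',G(q,q',z',U))$. Here $z'\sim\mu_{q'}$ and $U$ is an independent uniform variable.

Enlarge the probability space by $z_{T+1}\sim\mu_0$ and uniform variables $U_1,\dots,U_T$, independent of each other and of $\mathcal F$. Working backwards in time, define

$$\tilde\lambda_t:=G(q_t,q_t',z_{t+1},U_t),\qquad z_t:=z_{t+1}+\tilde\lambda_ta_t .$$

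We claim that the conditional law of $z_t$ given $\mathcal F_t$ is $\mu_{q_t}$. This holds at $T+1$, with $\mathcal F_{T+1}=\mathcal F$. Suppose it holds at $t+1$. Since the family is affine, the conditional law of $z_{t+1}$ given $\mathcal F_t$ is $E_t\mu_{q_{t+1}}=\mu_{q'_t}$. Given $\mathcal F_t$, the pair $(z_{t+1},\tilde\lambda_t)$ therefore has the law of Lemma 2.2. This proves the claim, and also that $E_t\tilde\lambda_t=1$.

Now set $\lambda_t:=E\{\tilde\lambda_t\mid\mathcal F\}$. Then $\lambda_t\in[0,\Lambda]$ and $E_t\lambda_t=1$. Since $E\{z_{T+1}\mid\mathcal F\}=0$,

$$\sum_{s\ge t}\lambda_sa_s=E\{z_t-z_{T+1}\mid\mathcal F\}=E\{z_t\mid\mathcal F\}\in D.\qquad\square$$

**Remark.** The weight $\lambda_t$ is a fixed Borel function of the path $(q_s,a_s)_{s\ge t}$. That function does not depend on $P$ or on the filtration.

## 3. Multistage duality

We first record the adapted dual solution that calmness provides. The argument is the usual one for problems of Bolza, cf. [17].

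**Lemma 3.1.** *Suppose $\mathcal P$ is calm with modulus $\rho$. Then there are $a\in\mathcal N$, whose potential satisfies $\|q_t\|_*\le\rho$, and adapted integrable scalars $\gamma_t$, such that $E\sum_t\gamma_t=\inf\mathcal P$ and, almost surely,*

$$f_t(x,v)\ge\gamma_t-a_t\cdot x+q_t\cdot v\qquad\text{for all }x,v\in\mathbb R^n. \tag{3}$$

**Proof.** Since $\varphi$ is convex, the calmness inequality holds on all of $\mathcal N$. Separate the epigraph of $\varphi$ from the open convex set $\{(u,r)\mid r<\varphi(0)-\rho E\sum_t\|u_t\|\}$. This gives an adapted $q$ with $\|q_t\|_*\le\rho$ and $\varphi(u)\ge\varphi(0)+E\sum_tq_t\cdot u_t$.

Put $q_{T+1}=0$ and $a_t=q_t-E_tq_{t+1}$. Then $q$ is the potential of $a$, and

$$E\sum_tq_t\cdot\Delta x_t=E\sum_ta_t\cdot x_t\qquad\text{for }x\in\mathcal N. \tag{4}$$

Substituting $v=\Delta x+u$, we obtain

$$\inf_{x,v\in\mathcal N}E\sum_t\big[f_t(x_t,v_t)+a_t\cdot x_t-q_t\cdot v_t\big]=\varphi(0).$$

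Let $\gamma_t$ be the pointwise infimum of the bracket. By the interchange rule [18, Theorem 14.60], applied on each $\mathcal F_t$, the $\gamma_t$ are integrable and their expectations add up to $\varphi(0)$. □

**Proof of the existence assertion in Theorem 1.1.** Take $a,q,\gamma$ from Lemma 3.1 and apply Theorem 1.2 to $a/\rho$. The sums $\theta_t:=\sum_{s\ge t}\lambda_sa_s$ satisfy $\|\theta_t\|_*\le\rho R_\Lambda$ and $E_t\theta_t=q_t$. Summation by parts gives

$$\sum_t\theta_t\cdot\Delta y_t=\sum_t\lambda_ta_t\cdot y_t\qquad\text{for every sequence $y$ with }y_0=0. \tag{5}$$

Let $w_t:=\theta_t-\lambda_tq_t$. Then $(\lambda,w)$ is a multiplier with the stated bounds. By (3) and (5), for every $y$ of finite cost,

$$\sum_t\big[\lambda_tf_t(y_t,\Delta y_t)+w_t\cdot\Delta y_t\big]\ge\sum_t\lambda_t\gamma_t .$$

Thus $g(\lambda,w)\ge E\sum_t\gamma_t=\inf\mathcal P$, and weak duality gives equality. □

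In particular, any solution of $\mathcal P$ almost surely solves the deterministic problem inside $\mathcal D$.

## 4. Sharpness of the bounds

Fix $\Lambda>1$. Call $R$ *admissible* for the normed space $Y=(\mathbb R^n,\|\cdot\|_*)$ if the existence assertion of Theorem 1.2 holds with radius $R$ on all finite probability spaces and for all $T$.

Both lower bounds add coordinates recursively, each on a slower time scale than the last. Recursions of this general kind are known from lower bounds for online problems, notably [5].

A *model* in $\mathbb R^k$ is an adapted sequence $a_1,\dots,a_T$ on a finite filtered probability space, with all scenarios of positive probability and with $E\sum_ta_t=0$. A *trajectory* in a given scenario consists of numbers $\lambda_t\in[0,\Lambda]$ and points $\theta_1,\dots,\theta_{T+1}$ such that $\theta_t-\theta_{t+1}=\lambda_ta_t$.

To *stack* a model, run $N$ independent copies in succession. Take an auxiliary random sequence $s_1,\dots,s_N$, independent of the copies, and reveal $s_i$ at the first step of copy $i$. Write $S_i=s_1+\dots+s_i$ and $S_0=0$. Later copies have total mean zero, so the potential in the existing coordinates is that of the current copy. New coordinates will be defined from the $s_i$. Along a trajectory, $\vartheta_i$ denotes the new coordinates of $\theta$ at the start of copy $i$, and $\vartheta_{N+1}$ their final value.

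**Lemma 4.1.** *Let $R>0$. For each $k\ge0$ and $\eta>0$ there are a model in $\mathbb R^k$ with $|q_t|_\infty\le1+\eta$, adapted scalars $b_t$, and a random variable $e\ge0$, such that*

$$Ee\le\eta,\qquad E\sum_tb_t\ge\frac1\Lambda+\frac kR-\eta,$$

*and every trajectory lying in $[-R,R]^k$ satisfies $\sum_t\lambda_tb_t\le1+e$.*

**Proof.** For $k=0$ take $T=1$, $b_1=1/\Lambda$ and $e=0$.

For the induction step, start from a model in $\mathbb R^k$ with tolerance $\min\{\eta/4,1/(2\Lambda)\}$. Let $\beta=E\sum_tb_t>0$ and $L=\max_\xi\sum_t|b_t|$. Stack it, using the symmetric stationary Markov chain on $\{-1,1\}$ with $E\{s_{i+1}\mid s_i\}=(1-\delta)s_i$, where $0<\delta<1$. In copy $i$, let the new coordinate of $a_t$ be $\delta s_ib_t/\beta$. Its total has mean zero, and its potential is bounded in absolute value by

$$\delta L/\beta+\delta\sum_{j\ge1}(1-\delta)^j\le1+\delta L/\beta .$$

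Consider a trajectory in $[-R,R]^{k+1}$. Let $\ell_i$ be the sum of $\lambda_tb_t$ over copy $i$, and let $e_i$ be that copy's error variable. Then

$$|\ell_i|\le\Lambda L,\qquad\ell_i\le1+e_i,\qquad\vartheta_i-\vartheta_{i+1}=\delta s_i\ell_i/\beta .$$

Since $1-s_i\vartheta_i/R\in[0,2]$, we have $(1-\ell_i)(1-s_i\vartheta_i/R)\ge-2e_i$. Equivalently,

$$\ell_i+s_i\vartheta_i/R\le1+2e_i+\ell_is_i\vartheta_i/R. \tag{6}$$

The last term nearly telescopes:

$$\sum_i\ell_is_i\vartheta_i=\frac\beta{2\delta}\Big[\vartheta_1^2-\vartheta_{N+1}^2+\sum_i(\vartheta_i-\vartheta_{i+1})^2\Big]\le\frac{\beta R^2}{2\delta}+\frac{N\delta\Lambda^2L^2}{2\beta}.$$

Summation by parts gives

$$\sum_is_i\vartheta_i=\sum_iS_i(\vartheta_i-\vartheta_{i+1})+S_N\vartheta_{N+1}\ge\frac\delta\beta\sum_is_iS_i\ell_i-R|S_N| .$$

Averaging (6) over $i$ therefore yields $\sum_t\lambda_tb_t'\le1+e'$, where

$$b_t':=\frac{b_t}N\Big(1+\frac{\delta s_iS_i}{\beta R}\Big)\quad\text{in copy }i,$$

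$$e':=\frac2N\sum_ie_i+\frac{|S_N|}N+\frac{\beta R}{2\delta N}+\frac{\delta\Lambda^2L^2}{2\beta R}.$$

The sequence $b'$ is adapted. From $\delta E\{s_iS_i\}=1-(1-\delta)^i$ we get

$$E\sum_tb_t'\ge\beta+\frac1R-\frac1{R\delta N},\qquad ES_N^2\le\frac{2N}\delta .$$

All the requirements are met by taking $\delta$ small and then $N$ large. □

In the next lemma, $|\cdot|$ is the Euclidean norm.

**Lemma 4.2.** *Let $A>0$. For each $m\ge0$ there are a model in $\mathbb R^{2m+1}$ with $|q_t|^2\le m+1$, and a number $r\ge1/2$ with $r^{2/3}\ge A^{2/3}+m/384$, such that every trajectory satisfies*

$$r^2\Big(\frac1T\sum_t\lambda_t\Big)^2\le A^2\Lambda^2+\max_t|\theta_t|^2. \tag{7}$$

**Proof.** For $m=0$ take $T=1$, a fair sign $a_1$, and $r=\max\{A,1/2\}$.

Given a model with $T$ steps and constant $r$, put

$$H:=\lceil(2r^2)^{1/3}\rceil\le3r^{2/3},\qquad N:=64H^2 .$$

Stack the model, using unit vectors $s_i\in\mathbb R^2$. Let $s_1=\pm(1,0)$, and let each later $s_i$ be one of the two unit vectors orthogonal to $S_{i-1}$, all choices being fair. Then $|S_i|=\sqrt i$ in every scenario. At each step of copy $i$, let the two new coordinates of $a_t$ be $s_i/T$. The $s_i$ are martingale differences, so the new part of the potential has length at most 1.

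Take a trajectory of the stacked model. Let $M^2$ be the right side of (7) for it, and let $\ell_i$ be its average weight in copy $i$. Then $\vartheta_i-\vartheta_{i+1}=\ell_is_i$. Throughout copy $i$ the new coordinates have length at least $|\vartheta_i|-\ell_i$. The induction hypothesis, applied to the old coordinates in that copy, gives

$$r^2\ell_i^2\le M^2-\big([|\vartheta_i|-\ell_i]^+\big)^2 .$$

These relations are homogeneous in $(\ell,\vartheta,M)$, so we may normalize to $M=r$. Then $\ell_i\le1$, and $d_i:=1-\ell_i$ satisfies

$$d_i\ge\frac{1-\ell_i^2}2\ge\frac{\big([|\vartheta_i|-1]^+\big)^2}{2r^2}. \tag{8}$$

We claim that $\sum_id_i\ge H$. Suppose not. Since $\vartheta_{i+1}=\vartheta_1-S_i+\sum_{j\le i}d_js_j$,

$$|\vartheta_{i+1}|\ge\big||\vartheta_1|-\sqrt i\,\big|-H,\qquad0\le i<N .$$

If $|\vartheta_1|\ge4H$, the right side is at least $2H$ for $i<H^2$. Otherwise it is at least $2H$ for $i\ge49H^2$. In either case there are at least $H^2$ such indices, and (8) gives $\sum_id_i\ge H^4/(2r^2)\ge H$. This contradiction proves the claim.

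The normalized $\ell_i$ thus have average at most $1-1/(64H)$. So (7) holds for the stacked model with $r'=r(1+1/(64H))$, and

$$(r')^{2/3}\ge r^{2/3}\Big(1+\frac1{128H}\Big)\ge r^{2/3}+\frac1{384}.\qquad\square$$

**Proof of the lower bounds in Theorem 1.2.** First let $\|\cdot\|_*=|\cdot|_\infty$, and suppose $R_0<R_\Lambda$ is admissible. Choose $R\in(R_0,R_\Lambda)$, and then $\eta>0$ with

$$(1+\eta)R_0\le R,\qquad1/\Lambda+n/R>1+2\eta .$$

For the model of Lemma 4.1 with $k=n$, admissibility supplies weights whose tail sums form a trajectory in $[-R,R]^n$. Since $b$ is adapted,

$$1/\Lambda+n/R-\eta\le E\sum_tb_t=E\sum_t\lambda_tb_t\le1+\eta,$$

a contradiction.

Next let $R$ be admissible for Euclidean $\mathbb R^{2m+1}$, where $m\ge1$. For the model of Lemma 4.2 there are weights with tail sums of length at most $R\sqrt{m+1}$. In some scenario their average is at least 1. With $p=m/384$ and $\tau=A^{2/3}$, inequality (7) gives

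$$R^2(m+1)\ge(\tau+p)^3-\tau^3\Lambda^2\ge p^3+3\tau^2p-\tau^3(\Lambda^2-1).$$

Choosing $\tau=2p/(\Lambda^2-1)$, we find

$$R^2(m+1)\ge p^3\Big(1+\frac4{(\Lambda^2-1)^2}\Big)\ge\frac{p^3}9\Big(\frac\Lambda{\Lambda-1}\Big)^2 .$$

The last step is checked separately for $\Lambda\le2$ and $\Lambda\ge2$. Thus $R$ is at least an absolute constant times $m\Lambda/(\Lambda-1)$.

Finally let $Y$ be arbitrary. Admissibility passes to subspaces of $Y$. It also passes to quotients. Indeed, lift a potential in the unit ball of the quotient to an adapted $\tilde q$ in the unit ball of $Y$, put $\tilde q_{T+1}=0$, and use the weights for $\tilde a_t=\tilde q_t-E_t\tilde q_{t+1}$.

By Milman's theorem [13], $Y$ has a quotient of a subspace of dimension at least $n/2$ whose Banach–Mazur distance to Euclidean space is at most an absolute constant $C$. If $R$ is admissible for $Y$, then $CR$ is admissible for that Euclidean space. For $n\ge6$, the preceding paragraph with $m=\lfloor(n-2)/4\rfloor$ gives $R\ge c_0R_\Lambda$. For $n<6$, the first paragraph applied to a line in $Y$ gives $R\ge\Lambda/(\Lambda-1)\ge R_\Lambda/5$. □

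**Proof of the lower bounds in Theorem 1.1.** Suppose the theorem holds with $W$ in place of $R_\Lambda+\Lambda$. Given $a$ on a finite probability space with $\|q_t\|_*\le1$, set $f_t(x,v)=q_t\cdot v-a_t\cdot x$. By (4), $\varphi(u)=E\sum_tq_t\cdot u_t$, so the problem is calm with modulus 1.

For a solution of $\mathcal D$, the linear function minimized in each scenario is bounded below, hence zero. This means that $\sum_{s\ge t}\lambda_sa_s=w_t+\lambda_tq_t$. Thus $W+\Lambda$ is admissible, and the lower bounds just proved apply. □

## 5. Duality in continuous time

Now let $(\mathcal F_t)_{t\ge0}$ satisfy the usual conditions. A *path* is a right-continuous function $y:[0,\infty)\to\mathbb R^n$ of finite total variation $\operatorname{var}y$, with $y_{0-}=0$. Its cost is

$$J(\xi,y):=\int_0^\infty h_t(\xi,y_t)\,dt+\int_{[0,\infty)}k_t(\xi,dy_t),$$

where $k_t(dy)$ means $k_t(dy/d|dy|)\,d|dy|$. We make two assumptions.

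- The running cost $h$ is a convex normal integrand for the progressive $\sigma$-field, with values in $[0,+\infty]$.
- The control cost $k_t(\xi,v)$ is adapted, continuous in $t$ and sublinear in $v$. It satisfies $c\|v\|\le k_t(\xi,v)\le\|v\|$ for a constant $c>0$.

The problem is

$$\text{minimize } E\,J(\xi,x)\ \text{ over adapted processes $x$ with such paths}. \tag{$\mathcal P_c$}$$

The state constraints $\operatorname{dom}h_t$ may be unbounded, have empty interior, and vary merely measurably in time.

A bounded price must be defined almost everywhere with respect to the trades it prices, and these may be singular. We therefore fix a *clock*: a measurable, finite-valued process $m$ with nondecreasing right-continuous paths and $m_{0-}=0$. It need not be adapted. For bounded measurable processes $\lambda\ge0$ and $w$, and paths of finite cost, put

$$J^{\lambda,w}(\xi,y):=\int\lambda_th_t(y_t)\,dt+\int k_t(dy_t)+\int w_t\cdot dy_t .$$

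**Theorem 5.1.** *Under these assumptions, suppose $\inf\mathcal P_c<\infty$. Then $\mathcal P_c$ has a solution. Let $\bar x$ be any solution, let $m$ be any clock with $d\bar x\ll dm$ a.s., and let $\Lambda>1$. There are measurable processes with $0\le\lambda\le\Lambda$ and $\|w\|_*\le R_\Lambda+1$ such that:*

(a) *$E\int\lambda_tr_t\,dt=E\int r_t\,dt$ for all progressive $r\ge0$, and $E\int w_t\cdot dx_t=0$ for all adapted $x$ with $E\operatorname{var}x<\infty$ and $dx\ll dm$;*

(b) *for almost every $\xi$, the path $\bar x(\xi)$ minimizes $J^{\lambda,w}(\xi,\cdot)$ over all paths $y$ with $J(\xi,y)<\infty$ and $dy\ll dm(\xi)$.*

*Consequently $\min\mathcal P_c$ is the expectation of the minimum in* (b).

One may always take $m_t$ to be $t$ plus the variation of $\bar x$ on $[0,t]$. The comparison paths then include all absolutely continuous paths of finite cost.

The proof begins with an approximation lemma. For $j\ge1$, define

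$$h_t^j(x):=\inf_z\{h_t(z)+j\|x-z\|\}\ \text{ for }t\le j,\qquad h^j_t:=0\ \text{ for }t>j .$$

These functions are progressive and convex, and they increase to $h$. They are $j$-Lipschitz wherever $h_t\not\equiv\infty$, which is almost everywhere if $\inf\mathcal P_c<\infty$. Let $J_j$ be the cost with $h^j$ in place of $h$, and let $v_j$ be the corresponding optimal value.

**Lemma 5.2.** *If $\inf\mathcal P_c<\infty$, then $\mathcal P_c$ has a solution and $v_j\uparrow\min\mathcal P_c$.*

**Proof.** Let $v=\lim v_j\le\inf\mathcal P_c$, and choose adapted $x^j$ with $EJ_j(x^j)\le v+1/j$. Their variations are bounded in $\mathcal L^1$.

An $\mathcal L^1$-bounded sequence of nonnegative random variables has forward convex combinations converging a.s. to a finite limit [8, Lemma A1.1]. Apply this, with a diagonal argument, to the increasing and decreasing parts of each coordinate, at rational times and at $\infty$. Take right-continuous versions of the limits. We obtain $\tilde x^j\in\operatorname{conv}\{x^j,x^{j+1},\dots\}$ and an adapted $\bar x$ with the following properties, almost surely. The variations of the $\tilde x^j$ are bounded, $\tilde x_t^j\to\bar x_t$ outside a countable set of times, and $d\tilde x^j\to d\bar x$ vaguely.

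For $i\le j$, convexity gives $EJ_i(\tilde x^j)\le v+1/j$. Because $k$ is continuous, nonnegative and sublinear in $v$, the functional $\int k_t(dy_t)$ is lower semicontinuous under this convergence, by Reshetnyak's theorem [1, Theorem 2.38]. Fatou's lemma gives $EJ_i(\bar x)\le v$. Monotone convergence then gives $EJ(\bar x)\le v$. □

**Proof of Theorem 5.1.** Fix $j$, and put $t_i=i/j^2$ for $1\le i\le j^3$. Let $I_1=[0,t_1]$ and $I_i=(t_{i-1},t_i]$ for $i>1$. Consider $\mathcal P$ with filtration $(\mathcal F_{t_i})$ and

$$f_i(x,v)=H_i(x)+k_{t_i}(v),\qquad H_i(x):=\int_{I_i}h_t^j(x)\,dt .$$

Each $H_i$ is $(1/j)$-Lipschitz. Also $H_i(0)$ is integrable, since $h_t^j(0)\le h_t(\bar x_t)+j\|\bar x_t\|$. The problem therefore has a finite value $p_j$ and is calm with modulus 1.

A discrete policy defines an adapted step process that moves to $x_i$ at time $t_i$. Its cost is

$$J_j=\sum_i\big[H_i(x_{i-1})+k_{t_i}(\Delta x_i)\big]\le\Big(1+\frac1{cj}\Big)\sum_if_i(x_i,\Delta x_i).$$

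By Lemma 5.2, it follows that $\liminf_jp_j\ge\min\mathcal P_c$.

Take $a,q,\gamma,\lambda,\theta$ for the discrete problem as in §3. Setting $v=0$ in (3) gives $H_i(x)\ge\gamma_i-a_i\cdot x$. Letting $v$ tend to infinity along rays gives $k_{t_i}(v)\ge q_i\cdot v$. This time put $w_i:=\theta_i-q_i$, so that $\|w_i\|_*\le R_\Lambda+1$ and $E\{w_i\mid\mathcal F_{t_i}\}=0$. By (5), for every sequence $y$ starting from 0,

$$\sum_i\big[\lambda_iH_i(y_i)+k_{t_i}(\Delta y_i)+w_i\cdot\Delta y_i\big]\ge\sum_i\lambda_i\gamma_i. \tag{9}$$

The right side has expectation $p_j$.

Define $(\lambda^j_t,w^j_t)=(\lambda_i,w_i)$ on $I_i$, and $(\lambda^j_t,w^j_t)=(1,0)$ for $t>j$. This pair satisfies (a), because $\int_{I_i}r_t\,dt$ and $dx(I_i)$ are $\mathcal F_{t_i}$-measurable.

Let $y$ be a random path, not necessarily adapted, with $EJ(y)<\infty$ and $dy\ll dm$. Apply (9) to its values at the times $t_i$, so that $\Delta y_i=dy(I_i)$. We have

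$$H_i(y_{t_i})\le\int_{I_i}h_t(y_t)\,dt+\frac1j\int_{I_i}\|dy_t\|,\qquad k_{t_i}(dy(I_i))\le\int_{I_i}k_{t_i}(dy_t).$$

Since $E\operatorname{var}y<\infty$ and $k$ is continuous in time, dominated convergence gives

$$EJ^{\lambda^j,w^j}(y)\ge p_j-o(1)\qquad\text{as }j\to\infty .$$

The bounds on $(\lambda^j,w^j)$ do not depend on $j$. The measure $Q(\cdot)=E\int1_{(\cdot)}\,dm$ on $[0,\infty)\times\Xi$ is $\sigma$-finite. The sequence therefore has a weak* cluster point $(\lambda,w)$ in $\mathcal L^\infty(dt\otimes P)\times\mathcal L^\infty(Q)$, with the same bounds.

For $y$ as above, $h(y)$ is $dt\otimes P$-integrable, and the measure $E\int1_{(\cdot)}\,dy$ has a density in $\mathcal L^1(Q)$. So $EJ^{\lambda,w}(y)$ is weak* continuous in $(\lambda,w)$. The identities in (a) pass to the limit for the same reason, first for integrable $r$ and then by monotone convergence. We conclude that

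$$EJ^{\lambda,w}(y)\ge\min\mathcal P_c=EJ^{\lambda,w}(\bar x), \tag{10}$$

where the equality comes from (a).

It remains to localize (10). In each scenario, the paths with $dy\ll dm$ are exactly those of the form $y_t^u=\int_0^{m_t}u(s)\,ds$, with $u$ in the separable Banach space $\mathcal L^1(\mathbb R_+;\mathbb R^n)$. The set

$$\{(\xi,u)\mid J(\xi,y^u)<\infty,\ J^{\lambda,w}(\xi,y^u)<J^{\lambda,w}(\xi,\bar x(\xi))\}$$

is jointly measurable. Since $\mathcal F$ is complete, its projection on $\Xi$ is measurable and carries a measurable selection $u(\xi)$.

Suppose the projection had positive probability. Use $y^{u(\xi)}$ on a subset of positive probability where its cost $J$ is bounded, and use $\bar x$ elsewhere. The resulting random path violates (10). This proves (b). □

## 6. Hedging under transaction costs

The writer of a claim trades $n$ instruments and must keep the position $x_t$ in a set $K_t$ for almost every $t$. The sets are closed, convex and progressively measurable. A typical mandate requires the combined book to be neutral to several risk factors. Then $K_t$ is a moving affine subspace, so it is unbounded and no position is strictly feasible.

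Trading one unit of instrument $i$ costs a half-spread $s_t^i$. We assume that these processes are continuous and adapted, with values in a fixed interval $[\underline s,\bar s]\subset(0,\infty)$. The writer's problem is

$$\text{minimize } E\sum_{i=1}^n\int s^i_t\,|dx^i_t|\ \text{ over adapted $x$ with }x_t\in K_t\ \ dt\otimes P\text{-a.e.} \tag{$\mathcal P_f$}$$

Here the weights disappear, and an ordinary additive price of information remains.

**Theorem 6.1.** *Suppose $\mathcal P_f$ has finite value. Then it has a solution $\bar x$. For every clock $m$ with $d\bar x\ll dm$, there is a measurable process $w$ with*

$$|w^i_t|\le(n+1)\,\bar s,\qquad i=1,\dots,n,$$

*and the following properties.*

(a) *$E\int w_t\cdot dx_t=0$ for every adapted $x$ with $E\operatorname{var}x<\infty$ and $dx\ll dm$.*

(b) *Almost surely, $\bar x$ minimizes $\sum_i\int s_t^i|dy^i_t|+\int w_t\cdot dy_t$ over all paths that obey the mandate and satisfy $dy\ll dm$.*

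**Proof.** Apply §5 with $h_t$ the indicator function of $K_t$, with $k_t(v)=\sum_is_t^i|v^i|$, and with $\|v\|=\bar s\sum_i|v^i|$. On paths of finite cost, $J^{\lambda,w}$ does not involve $\lambda$. Thus each $\Lambda>1$ gives a process $w$ satisfying (a) and (10), with $|w^i|\le(R_\Lambda+1)\bar s$.

Let $\Lambda\to\infty$, so that $R_\Lambda\to n$, and take a weak* cluster point. It satisfies (a), (10) and the stated bound. The localization at the end of §5 gives (b). □

A price adjustment of at most $n+1$ times the largest half-spread therefore removes the value of perfect foresight in this problem, while costing a nonanticipating hedger nothing on average. The bound is the same for every horizon and every law of the risk factors.

## References

[1] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

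[2] C.J. Argue, A. Gupta, G. Guruganesh and Z. Tang. Chasing convex bodies with linear competitive ratio. *Proceedings of SODA*, 2020.

[3] K. Back and S.R. Pliska. The shadow price of information in continuous time decision problems. *Stochastics*, 22:151–186, 1987.

[4] D.B. Brown, J.E. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58:785–801, 2010.

[5] S. Bubeck, C. Coester and Y. Rabani. The randomized $k$-server conjecture is false! *Proceedings of STOC*, 2023.

[6] N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

[7] M.H.A. Davis and G. Burstein. A deterministic approach to stochastic optimal control with application to anticipative control. *Stochastics and Stochastics Reports*, 40:203–256, 1992.

[8] F. Delbaen and W. Schachermayer. A general version of the fundamental theorem of asset pricing. *Mathematische Annalen*, 300:463–520, 1994.

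[9] F. Jamshidian. The duality of optimal exercise and domineering claims: a Doob–Meyer decomposition approach to the Snell envelope. *Stochastics*, 79:27–60, 2007.

[10] O. Kallenberg. *Random Measures, Theory and Applications*. Springer, 2017.

[11] L.A. Korf. Stochastic programming duality: $\mathcal L^\infty$ multipliers with an application to mathematical finance. Manuscript, 2001.

[12] P.-A. Meyer. Une représentation de surmartingales. *Séminaire de Probabilités VIII*. Springer, 1974.

[13] V.D. Milman. Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space. *Proceedings of the American Mathematical Society*, 94:445–449, 1985.

[14] T. Pennanen and A.-P. Perkkiö. Stochastic programs without duality gaps. *Mathematical Programming*, 136:91–110, 2012.

[15] T. Pennanen and A.-P. Perkkiö. *Convex Stochastic Optimization*. Springer, 2024.

[16] R.T. Rockafellar and R.J-B Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study*, 6:170–187, 1976.

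[17] R.T. Rockafellar and R.J-B Wets. Deterministic and stochastic optimization problems of Bolza type in discrete time. *Stochastics*, 10:273–312, 1983.

[18] R.T. Rockafellar and R.J-B Wets. *Variational Analysis*. Springer, 1998.

[19] M. Sellke. Chasing convex bodies optimally. *Proceedings of SODA*, 2020. arXiv:1905.11968.
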